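# On the Sample Complexity of Information Measures over Convex Families of Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate a linear combination of entropies of marginals, such as mutual information or conditional mutual information. The density belongs to an arbitrary convex family $\mathcal P$ and is bounded by $e^L$ with respect to a product probability measure. We show that the answer is governed by the logarithm of the number of bounded test functions whose expectations determine the measure on $\mathcal P$.

Precisely, for all $\varepsilon,\eta>0$ there is an accuracy $\varepsilon'>0$, independent of the family, the dimension and $L$, with the following property. If any estimator attains $\varepsilon'$ from $N$ samples, then a minimum distance estimator attains $\varepsilon$ from $O(L^9N^{1+\eta})$ samples.

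For mutual information, an empirical variational bound is nearly optimal in the same sense, provided that critics of a fixed range suffice. It needs only $\exp O((L^2N)^{1+\eta})$ critics, and the factor $L^2$ cannot be replaced by a lower power. Without a density bound, variational bounds can fail on a convex family on which mutual information is estimable. The results concern sample size only, and $\varepsilon'$ is not explicit.

## 1 Introduction

Pichler, Piantanida and Koliander [1] showed that differential entropy has no confidence bounds on a convex family on which it is unbounded. They gave similar examples for mutual information, and obtained confidence bounds from a histogram under a Lipschitz assumption. They asked which assumptions are appropriate in machine learning, and whether their confidence bounds carry over to empirical variational bounds.

Behind this are two general questions. Which property of a family decides how many samples an information measure requires? Is anything lost by using a variational estimator? We answer both for convex families of bounded densities, up to the exponent $1+o(1)$ and the factors stated below.

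The answer cannot be the size of the family. Suppose that a binary $Y$ is obtained from $X$ through a known channel, and that the density of $X$ is bounded but otherwise arbitrary. This density cannot be learned, yet $I(X;Y)$ is a function of two expectations. Moreover, mutual information is neither convex nor concave, and its three entropies can cancel.

### 1.1 Our Contribution

- In Section 2 we characterize the sample complexity of every Shannon information measure on every convex family with densities bounded by $e^L$ (Proposition 1 and Theorem 2). The upper and lower bounds differ by a change of accuracy, an exponent $1+\eta$, and a power of $L$. Only the logarithm of the density bound enters, so on a finite alphabet the last factor is polylogarithmic in the alphabet size.

- In Section 3 we show that, on these families, confidence bounds for mutual information obtained by any method carry over to an empirical variational bound (Theorem 5). Critics with range $[-b,b]$ add a cost polynomial in $e^b$. On the unit cube, it follows that mutual information is uniformly estimable exactly when a histogram estimates it (Corollary 6).

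- In Section 4 we show that Theorem 2 fails for $\eta=0$, for nonconvex families, and for the functional $\int p^2$. We also show that the power of $L$ in the number of critics is optimal, and that the density bound in Theorem 5 cannot be dropped.

### 1.2 Previous Work

General characterizations of sample complexity are known for density estimation, through metric entropy [2, 3]. They are also known for linear functionals on convex families, through a modulus of continuity [4]; see [5] for extensions by duality. We know of no such result for information measures. For testing, Jia and Polyanskiy [6] name a metric entropy characterization as a goal. They prove a square-root relation to estimation in orthosymmetric convex Gaussian sequence models.

For particular families much more is known. Nearly linear lower bounds on large alphabets were obtained by moment matching in [7, 8]. Sharp rates for entropy are given in [9, 10, 11] for finite alphabets and in [12] for Lipschitz balls. For quantum states, [13] shows that the exponent of entropy estimation approaches that of tomography as the error tends to zero. On their families these results are more precise than ours. Their priors use independent coordinates or symmetries, which a general convex family does not offer.

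Variational estimators were analyzed in [14], under entropy conditions on the class of density ratios, and were combined with neural networks in [15]. Theorem 5 is a converse, showing that a small class of critics must exist whenever estimation is possible. Distribution-free lower bounds from $N$ samples are at most $O(\log N)$ [16], so a cost exponential in the mutual information is unavoidable for these estimators.

Our proofs borrow several ideas. The extremal choice of a prior is in the spirit of the measure decompositions in [17, 18], and the tensorization of strong data processing inequalities goes back to [19]. Poincaré-type inequalities are iterated in [20]. Comparing linear forms in i.i.d. variables is the subject of Linnik's theory [21]. The tree in the proof of Theorem 2 follows Feldman's treatment of statistical queries [22]. The rows and columns in Section 4.2 come from simultaneous message protocols [23, 24].

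## 2 The Sample Complexity of an Information Measure

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$ be a product of standard Borel spaces with a product probability measure $\lambda$. Densities and entropies $h(p)=-\int p\log p\,d\lambda$ are taken with respect to $\lambda$ or its marginals. We write $\langle p,u\rangle=\int up\,d\lambda$, $D$ for relative entropy, and $H_2$ for binary entropy. Logarithms are natural.

For $L\ge1$, a family $\mathcal P$ is *$L$-bounded* if $p\le e^L$ for all $p\in\mathcal P$. On a finite alphabet with uniform $\lambda$, every family is $L$-bounded with $L=\max\{1,\log|\mathcal X|\}$. The Lipschitz family of [1] is convex and $L$-bounded, with $L$ logarithmic in the dimension and the Lipschitz constant.

An *information measure* is a functional
$$F(p)=\sum_{S\subseteq\{1,\dots,K\}}c_S\,h(p_S),\qquad \sum_S|c_S|\le4,$$
where $p_S$ is the marginal on the coordinates in $S$. This covers entropy, mutual information and their conditional versions. Other linear combinations are covered after scaling. On an $L$-bounded family, $h(p_S)\in[-L,0]$ and $|F|\le4L$.

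Let $N^*(\varepsilon)\in\{1,2,\dots,\infty\}$ be the least number of i.i.d. samples for which some estimator $\hat F$ satisfies
$$\mathrm P_p\{|\hat F-F(p)|\le\varepsilon\}\ge2/3\qquad\text{for all }p\in\mathcal P.$$

A nonempty finite set $\mathcal U$ of measurable functions $u:\mathcal X\to[0,1]$ is said to *$(\varepsilon,\tau)$-determine* $F$ if, for all $p,q\in\mathcal P$,
$$\max_{u\in\mathcal U}|\langle p-q,u\rangle|\le\tau\quad\Longrightarrow\quad|F(p)-F(q)|\le\varepsilon .$$
Let $W(\varepsilon,\tau)$ be the least value of $\log|\mathcal U|$, or $\infty$ if there is no such set. This quantity does not refer to samples or estimators.

Given $\mathcal U$ and the empirical means $\hat u$, the minimum distance estimator is
$$\hat F=\sup\{F(q):q\in\mathcal P,\ |\langle q,u\rangle-\hat u|<\tau/2\text{ for all }u\in\mathcal U\},\tag{1}$$
with value $0$ if the set is empty.

**Proposition 1.** *Let $\mathcal U$ $(\varepsilon,\tau)$-determine $F$, and let $N\ge8\tau^{-2}\log(2|\mathcal U|/\delta)$. For every $p\in\mathcal P$, the estimator (1) has error at most $\varepsilon$ with probability at least $1-\delta$. This remains true if an adversary replaces a fraction $\tau/4$ of the samples.*

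*Proof.* By Hoeffding's inequality, with probability at least $1-\delta$ all uncorrupted means have error less than $\tau/4$. Then $p$ belongs to the set in (1), and every $q$ in that set agrees with $p$ on $\mathcal U$ within $\tau$. ∎

Our main result is the converse.

**Theorem 2.** *For all $\varepsilon,\eta\in(0,\frac12)$ there are $\varepsilon',c,C>0$, depending only on $\varepsilon$ and $\eta$, such that for every convex $L$-bounded family and every information measure,*
$$W(\varepsilon,c/L)\le C\,L^7\,N^*(\varepsilon')^{1+\eta}.$$
*In particular, the estimator (1) attains accuracy $\varepsilon$ with confidence $1-\delta$ from $O\big(L^9N^*(\varepsilon')^{1+\eta}+L^2\log\frac1\delta\big)$ samples.*

*Remark 1.* Consider a sequence of convex $L_K$-bounded families and a scale $a_K\to\infty$ with $\log L_K=o(a_K)$. Then the exponent
$$\lim_{\varepsilon\to0}\limsup_{K\to\infty}a_K^{-1}\log N_K^*(\varepsilon)$$
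is attained by minimum distance estimators. For example, they attain the exact exponential rate of the curse of dimensionality whenever $L_K$ is polynomial in $K$.

The proof rests on the following proposition, proved in Appendix A. A *prior* is a finitely supported probability measure on a family of densities.

**Proposition 3.** *For all $\varepsilon,\eta\in(0,\frac12)$ there are $\varepsilon',C>0$ with the following property. Let $\mathcal P$ be convex and $L$-bounded, let $F$ be an information measure, and let $N^*(\varepsilon')\le N<\infty$. For every prior $\pi$ on $\mathcal P$ there is a prior $\mu\ll\pi$, with mean $\bar p$, such that*

1. $D(\mu\|\pi)\le C(L^2N)^{1+\eta}$;
2. $|\mathrm E_\mu F(p)-F(\bar p)|\le\varepsilon$;
3. $\mu\{|\langle p-\bar p,u\rangle|>5/\sqrt N\}\le e^{-L}/N$ *for every measurable* $u:\mathcal X\to[0,1]$.

We return from $\mu$ to $\pi$ with the standard inequality
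$$\log\frac1{\pi(A)}\le\frac{D(\mu\|\pi)+\log2}{\mu(A)}.\tag{2}$$
The next lemma, proved in Appendix B, turns statements about all priors into finite covers.

**Lemma 4.** *Let $\mathcal Q$ be $L$-bounded, and let $\mathcal C$ be the set of measurable functions from $\mathcal X$ to a compact interval. For $p\in\mathcal Q$ and $f\in\mathcal C$ let*
$$s_p(f)=\langle p\otimes p,\Phi_f\rangle-a_p,\qquad|\Phi_f|\le R,\quad|a_p|\le R,$$
*and assume that $s_p$ is concave and $L^2(\lambda)$-continuous on $\mathcal C$. Suppose that for every prior $\pi$ on $\mathcal Q$ some $f$ satisfies $\pi\{s_p(f)\ge0\}\ge\kappa>0$. Then for every $\tau>0$ there is a set of at most $1+36R^2L/(\kappa\tau)^2$ functions that contains, for each $p\in\mathcal Q$, an $f$ with $s_p(f)\ge-\tau$.*

*Proof of Theorem 2.* Let $p,q\le e^L$ have total variation distance $t$. Write $p=(1-t)r+tp'$ and $q=(1-t)r+tq'$ with densities $p',q'\le e^L/t$. Mixing two densities with weights $1-t$ and $t$ adds between $0$ and $H_2(t)$ to their average entropy. Hence
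$$|h(p)-h(q)|\le tL+t\log(1/t)+H_2(t).$$
The same holds for marginals. Thus there is $\tau=c(\varepsilon)/L$ such that distance at most $8\tau$ implies $|F(p)-F(q)|\le\varepsilon/4$. Apply Proposition 3 with $\varepsilon/4$ and $N=N^*(\varepsilon')$, which we may assume finite.

Fix $q\in\mathcal P$, and let $\mathcal Q_\pm=\{p\in\mathcal P:\pm(F(p)-F(q))>\varepsilon/2\}$. Given a prior $\pi$ on one of these two sets, part 2 gives $|F(\bar p)-F(q)|>\varepsilon/4$. Some indicator $u$ therefore has $\langle\bar p-q,u\rangle>8\tau$, and so
$$\mu\{\langle p-q,u\rangle\ge4\tau\}\ge4\tau .$$
Use part 1, inequality (2), and Lemma 4 with $s_p(u)=\langle p-q,u\rangle-4\tau$. We obtain a nonempty set $\mathcal U_q$ with $\log|\mathcal U_q|=O(L(L^2N)^{1+\eta})$ such that, for $p\in\mathcal P$,
$$|F(p)-F(q)|>\varepsilon/2\quad\Longrightarrow\quad\langle p-q,u\rangle\ge2\tau\ \text{ for some }u\in\mathcal U_q.\tag{3}$$

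We now build a tree of convex sets with root $\mathcal P$. At a node $\mathcal N$, put $h^*=\sup_{\mathcal N}h$ and choose $q\in\mathcal N$ with $h(q)\ge h^*-\tau^2/2$. The children of $\mathcal N$ are the nonempty sets
$$\{p\in\mathcal N:\langle p-q,u\rangle\ge\tau\},\qquad u\in\mathcal U_q .$$
For $p$ in a child, Pinsker's inequality gives
$$h^*\ge h\Big(\frac{p+q}2\Big)\ge\frac{h(p)+h(q)}2+\frac{\tau^2}2,$$
so $h(p)\le h^*-\tau^2/2$. The depth is therefore at most $2L/\tau^2$. The union $\mathcal U$ of the sets $\mathcal U_q$ over all nodes satisfies
$$\log|\mathcal U|=O(L^4(L^2N)^{1+\eta})=O(L^7N^{1+\eta}).$$

Let $p,p'\in\mathcal P$ agree on $\mathcal U$ within $\tau$. Take a deepest node containing both, with its chosen density $q$. If $F(p)$ or $F(p')$ differed from $F(q)$ by more than $\varepsilon/2$, then (3) would place both densities in a common child. Hence $|F(p)-F(p')|\le\varepsilon$. The sample size follows from Proposition 1. ∎

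## 3 Variational Bounds for Mutual Information

Let $(X,Y)\sim p$ and $F=I$. Neither marginal is assumed known. For a bounded measurable *critic* $f$, the variational bound of [14] is
$$J_p(f)=\langle p,f\rangle-\langle p_X\otimes p_Y,e^f\rangle+1\le I(p).$$
Its empirical version over a finite class $\mathcal F$ is
$$\hat I_{\mathcal F}=\max_{f\in\mathcal F}\Big\{\frac1N\sum_if(X_i,Y_i)-\frac1{N(N-1)}\sum_{i\ne j}e^{f(X_i,Y_j)}+1\Big\}.$$
Restricting the range of the critics costs
$$\Delta_b=\sup_{p\in\mathcal P}\Big(I(p)-\max_{|f|\le b}J_p(f)\Big).$$
With $r=p/(p_X\otimes p_Y)$, the maximum is attained by clipping $\log r$ to $[-b,b]$. The loss is at most $\mathrm E_p(\log r-b)_++e^{-b}$.

If $Y$ takes $k$ values, then $\mathrm P_p\{r>t\}\le k/t$, so $\Delta_b\le(k+1)e^{-b}$ whatever $L$ is. In general, $r>t$ forces one marginal density below $(e^L/t)^{1/2}$, so
$$\Delta_b\le4e^{(L-b)/2}+e^{-b}.\tag{4}$$

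**Theorem 5.** *For all $\varepsilon,\eta\in(0,\frac12)$ there are $\varepsilon',C>0$, depending only on $\varepsilon$ and $\eta$, with the following property. Let $\mathcal P$ be convex and $L$-bounded, with $N^*(\varepsilon')<\infty$ and $\Delta_b\le\varepsilon/10$. Then there is a class $\mathcal F$ of critics with $|f|\le b$ such that*
$$\max_{f\in\mathcal F}J_p(f)\ge I(p)-\varepsilon\qquad\text{for all }p\in\mathcal P,\tag{5}$$
$$\log|\mathcal F|\le C\big[L^2\big(N^*(\varepsilon')+e^{2b}\big)\big]^{1+\eta}.\tag{6}$$
*For $\delta\in(0,1)$ and $N\ge8e^{2b}\varepsilon^{-2}\log(2|\mathcal F|/\delta)$, with probability at least $1-\delta$,*
$$I(p)-2\varepsilon\le\hat I_{\mathcal F}\le I(p)+\varepsilon .\tag{7}$$
*The left inequality holds for $p\in\mathcal P$. The right inequality holds for every distribution.*

*Proof.* Apply Proposition 3 with $\varepsilon/10$ and sample size $N_0=N^*(\varepsilon')+(100e^b/\varepsilon)^2$. Given $\pi$, obtain $\mu$, and let $f$ be the best critic with $|f|\le b$ for $\bar p\in\mathcal P$. Put $u_x(y)=e^{f(x,y)-b}$. Then
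$$J_{\bar p}(f)-\mathrm E_\mu J_p(f)=e^b\int\mathrm E_\mu\big[p_X(x)\langle p_Y-\bar p_Y,u_x\rangle\big]\,\lambda_X(dx).$$
By part 3 and $p_X\le e^L$, this is at most $6e^b/\sqrt{N_0}\le0.06\,\varepsilon$. Part 2 and the bound on $\Delta_b$ now give
$$\mathrm E_\mu[I(p)-J_p(f)]\le0.26\,\varepsilon .$$
The integrand is nonnegative, so it is at most $0.6\,\varepsilon$ with $\mu$-probability at least $1/2$. By part 1 and (2), the same event has $\pi$-probability at least $\kappa=\exp(-O((L^2N_0)^{1+\eta}))$.

Apply Lemma 4 with $s_p(f)=J_p(f)-I(p)+0.6\,\varepsilon$ and $\tau=0.4\,\varepsilon$. Here
$$\Phi_f\big((x,y),(x',y')\big)=f(x,y)-e^{f(x,y')}+1,$$
and $R=O(e^b+L)$. This proves (5) and (6).

The empirical objective is unbiased for $J_p(f)$, and changing one sample changes it by at most $4e^b/N$. By McDiarmid's inequality and a union bound, it is within $\varepsilon$ of $J_p(f)$ for all $f\in\mathcal F$ with probability at least $1-\delta$. This proves (7). ∎

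*Remark 2.* As stressed in [1], the assumption $p\in\mathcal P$ generally cannot be tested. An arbitrary estimator may be meaningless when it fails. The value $\hat I_{\mathcal F}-\varepsilon$ remains a valid lower confidence bound.

*Remark 3.* On the event used for (7), the maximizing critic $\hat f$ has $I(p)-J_p(\hat f)\le3\varepsilon$. This difference is at least $\langle p_X\otimes p_Y,(\sqrt r-e^{\hat f/2})^2\rangle$. Thus, under the assumptions of Theorem 5, the ability to estimate the number $I(p)$ implies the ability to learn the density ratio $r$, even if $p$ cannot be learned.

On the unit cube, let $I_M(p)$ be the mutual information after quantizing each coordinate into $M$ equal steps, as in [1].

**Corollary 6.** *Let $\mathcal P$ be a convex family of uniformly bounded densities on $[0,1]^{K_1}\times[0,1]^{K_2}$. Then $N^*(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if*
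$$\lim_{M\to\infty}\sup_{p\in\mathcal P}\big(I(p)-I_M(p)\big)=0 .$$
*In that case the histogram estimator is uniformly consistent when $M$ grows sufficiently slowly with $N$.*

*Proof.* The plug-in estimator is uniformly consistent on each fixed finite alphabet. This gives sufficiency and the last statement.

For necessity, choose $b$ by (4) and $\mathcal F$ by Theorem 5. Let $f_M$ be the cellwise average of $f\in\mathcal F$. Then $J_p(f_M)\le I_M(p)$, and
$$|J_p(f_M)-J_p(f)|\le(e^L+e^{2L+b})\|f_M-f\|_1\to0 .$$
Since $\mathcal F$ is finite, (5) shows that the limit superior is at most $\varepsilon$. ∎

## 4 Necessity of the Assumptions

### 4.1 The Exponent, the Functional, and Convexity

Let $k$ be even. Let $\mathcal P_k$ contain all laws with $X$ uniform on $\{1,\dots,k\}$ and $Y\in\{\pm1\}$. With uniform $\lambda$, this family is convex and $1$-bounded.

For $\sigma\in\{\pm1\}^k$, let $p_\sigma$ be the law with $Y=\sigma_X$. For uniform $\sigma$ and a fixed $u$, Hoeffding's inequality gives
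$$\mathrm P\{|\langle p_\sigma-1,u\rangle|>\tau\}\le2e^{-2k\tau^2}.$$
At least a fraction $1/(k+1)$ of the vectors $\sigma$ are balanced. These have $I(p_\sigma)=\log2$, whereas the uniform density has $I(1)=0$. Hence
$$W(1/4,\tau)\ge2k\tau^2-\log(2k+2).\tag{8}$$

Given $\varepsilon'$, choose $s\ge2$ so that the Bernstein polynomial $\mathrm E\,H_2(\mathrm{Bin}(s,\rho)/s)$ is within $\varepsilon'/2$ of $H_2(\rho)$ for all $\rho$. For large $k$, among $O(k^{1-1/s})$ samples, any prescribed constant number of symbols occur at least $s$ times with probability $0.9$. By symmetry these symbols form a uniformly random subset. Averaging the empirical entropy of their first $s$ labels estimates $H(Y|X)$, and $H(Y)$ is estimated directly. Therefore $N^*(\varepsilon')=O(k^{1-1/s})$, and Theorem 2 is false with $\eta=0$.

The functional $\int p^2d\lambda$ is twice the probability that two labels at the same symbol agree. Pairs therefore suffice, and $O(\sqrt k)$ samples attain any fixed accuracy. Since (8) also holds for this functional, Theorem 2 fails for it.

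Finally, consider the nonconvex family consisting of $1$ and the balanced $p_\sigma$. Here $O(\sqrt k)$ samples determine $I$ exactly with probability $2/3$, and (8) still holds. So convexity is needed.

### 4.2 The Density Bound

**Proposition 7.** *The following hold for mutual information with binary $Y$.*

1. *For every $\varepsilon'>0$ there is $C$ such that, for every integer $\ell\ge1$, some convex $(C\ell)$-bounded family has $N^*(\varepsilon')\le C$, while (5) with $\varepsilon=1/10$ requires $\log|\mathcal F|\ge\ell^2/10-1$.*
2. *There is a convex family with $N^*(\varepsilon)<\infty$ for all $\varepsilon>0$ and the following property. For every $N$, every $\delta>0$, and every rule choosing a bounded critic $\hat f$ from $N$ samples, some member $p$ has $I(p)=\frac12\log2$ and $\mathrm E\,J_p(\hat f)\le\delta$.*

Part 1 shows that $L^2$ in (6) cannot be replaced by a lower power, however small $\varepsilon'$ is chosen.

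*Proof.* Fix integers $\ell,t\ge1$, and let $\theta\in\{\pm1\}^{\ell\times\ell}$. A *message* from $\theta$ consists of $t$ row indices and $t$ column indices, all independent and uniform, together with those rows and columns of $\theta$.

Define $p_\theta$ as follows. With probability $1/2$, $X$ is a message and $Y$ is an independent uniform sign. Otherwise $X$ is a standard Gaussian matrix $G$, and $Y=\operatorname{sign}(\theta\cdot G)$. Let $\lambda_X$ be the equal mixture of the uniform and Gaussian measures on the two parts, and let $\lambda_Y$ be uniform. The mixtures $p_\nu=\mathrm E_{\theta\sim\nu}p_\theta$ form a convex $(2t\ell)$-bounded family. With $g=\log2-H_2$ and $\rho_\nu(G)=\nu\{\theta\cdot G>0\}$,
$$I(p_\nu)=\tfrac12\mathrm E\,g(\rho_\nu(G)).$$

*Estimation.* Choose $s$ so that the Bernstein polynomial of degree $s$ approximates $g$ within $\varepsilon'$. Draw $\theta_1,\dots,\theta_s$ independently from $\nu$, and put $\Gamma_{ij}=\theta_i\cdot\theta_j/\ell^2$. Then $2I(p_\nu)$ is within $\varepsilon'$ of $\mathrm E\,\Psi(\Gamma)$, where
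$$\Psi(\Gamma)=\mathrm E\,g\big(\#\{i:\xi_i>0\}/s\big),\qquad\xi\sim\mathcal N(0,\Gamma).$$
The function $\Psi$ is continuous on the compact set of correlation matrices. Extend it continuously to $[-1,1]^{s\times s}$.

Take $s$ observed messages, which come from such independent $\theta_i$. For $i\ne j$, the $a$-th row of message $i$ crosses the $a$-th column of message $j$ at a uniform position. Both $\theta_i$ and $\theta_j$ are known there. These $t$ positions are independent, so they give an unbiased estimate $\hat\Gamma_{ij}$ with variance at most $1/t$. Set $\hat\Gamma_{ii}=1$.

For $t\ge t(\varepsilon')$ we have $\mathrm E|\Psi(\hat\Gamma)-\Psi(\Gamma)|\le\varepsilon'/2$. Averaging over independent groups of messages gives $N^*(\varepsilon')\le C(\varepsilon')$, independently of $\ell$.

*Critics.* The message part contributes at most zero to $J_{p_\theta}(f)$. On the Gaussian part, the marginals do not depend on $\theta$. Therefore, for every $\nu$ and $f$,
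$$\mathrm E_\nu J_{p_\theta}(f)\le\tfrac12\mathrm E\,g(\rho_\nu(G))\le\tfrac12\mathrm E(2\rho_\nu(G)-1)^2=\tfrac1\pi\mathrm E\arcsin\Gamma_{12}\le\tfrac12\mathrm E|\Gamma_{12}|.$$
Let $\nu_0$ be uniform. For fixed $\theta_2$, we have $\mathrm E_{\theta_1\sim\nu_0}e^{a|\Gamma_{12}|}\le2e^{a^2/(2\ell^2)}$. The Donsker–Varadhan inequality, optimized over $a>0$, gives
$$\mathrm E_\nu J_{p_\theta}(f)\le\frac1\ell\sqrt{\frac{D(\nu\|\nu_0)+\log2}{2}}.\tag{9}$$
Take $\nu$ uniform on those $\theta$ for which $J_{p_\theta}(f)\ge\frac12\log2-\frac1{10}$. By (9), their proportion is at most $2e^{-\ell^2/10}$. This proves part 1.

For part 2, allow all $\ell$ and all mixtures. The Gaussian part of $X$ is now a sequence of independent matrices $(G_\ell)_{\ell\ge1}$, and a $\theta$ of size $\ell$ uses $G_\ell$. Each message includes $\ell$ and uses an independent random $t$ with $\mathrm P\{t=j\}=2^{-j}$. The estimator above still works. It keeps only messages with $t\ge t(\varepsilon')$, and sets $\hat\Gamma_{ij}=0$ when the sizes differ.

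For $\theta$ uniform of size $\ell$, one sample carries at most $4\ell+1$ bits about $\theta$. The posterior $\nu$ after $N$ samples thus has $\mathrm E\,D(\nu\|\nu_0)\le5N\ell$. By (9) and Jensen's inequality, the average of $J_{p_\theta}(\hat f)$ is at most $\sqrt{5N\ell+1}/\ell$. This tends to zero as $\ell\to\infty$. ∎

## 5 Discussion and Perspectives

On a convex family of bounded densities, an information measure can be estimated from few samples essentially only when a small system of expectations determines it. Collision counts and polynomial approximation improve on such estimators at a fixed accuracy. Apart from factors polynomial in $L$, their advantage in the exponent disappears as the error tends to zero. For mutual information, the system of expectations can be taken to be a class of critics.

Several questions remain. The test functions and critics depend on the family, and we give no efficient way to find them. The accuracy $\varepsilon'$ comes from a compactness argument, and its best dependence on $\varepsilon$ and $\eta$ is unknown. We do not claim that the powers of $L$ in Theorem 2, or the powers of $e^b$ in Theorem 5, are optimal. Relative entropy between two unknown densities is not a finite combination of entropies and is not covered.

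## Appendix A: Proof of Proposition 3

We first choose $\mu$ to satisfy a strong data processing inequality (Lemma 8). We then consider mixtures of independent draws from $\mu$. Samples cannot distinguish two suitable lists of mixture weights with equal power sums (Lemmas 9–11), so an estimable measure has nearly the same mean under both. Finally, Lemma 12 expresses $\mathrm E_\mu F(p)-F(\bar p)$ through finitely many such differences.

Fix an integer $d\ge2$ and numbers $m\ge1$ and $n\ge2m$. Constants $C_d$ depend only on $d$. Put
$$\beta=(ne^L)^{-3d},\qquad\gamma=\frac1{32\log(1/\beta)}.$$
We identify densities with measures. Let $\Pi_q$ denote a Poisson process with finite intensity measure $q$. For a prior $\nu$, let $\nu\mathsf K$ be the law of $\Pi_{np}$ when $p\sim\nu$.

**Lemma 8.** *For every prior $\pi$ there is $\mu\ll\pi$ with $D(\mu\|\pi)\le nL/\gamma$ and*
$$D(\nu\mathsf K\|\mu\mathsf K)\le\gamma D(\nu\|\mu)\qquad\text{for all }\nu\ll\mu.\tag{10}$$

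*Proof.* Let $P_0$ be the law of $\Pi_{n\lambda}$. By convexity, $0\le D(\nu\mathsf K\|P_0)\le nL$. On the simplex of priors $\nu\ll\pi$, let $\mu$ minimize the continuous function
$$\mathcal E(\nu)=\gamma D(\nu\|\pi)-D(\nu\mathsf K\|P_0).$$
Since $\mathcal E(\mu)\le\mathcal E(\pi)\le0$, the first claim follows.

For $\nu\ll\mu$ we can write
$$\mathcal E(\nu)=\gamma D(\nu\|\mu)-D(\nu\mathsf K\|\mu\mathsf K)+\mathcal L(\nu),$$
where $\mathcal L$ is linear. Both divergences are $O(\|\nu-\mu\|^2)$ near $\mu$, and $\mu$ is a relative interior point of $\{\nu\ll\mu\}$. Minimality therefore forces $\mathcal L$ to be constant on this set. Now $\mathcal E(\nu)\ge\mathcal E(\mu)$ is (10). ∎

Fix this $\mu$, and let $p_1,p_2,\dots$ be independent draws from it. A *weight list* is a finite list $v=(v_0;v_1,\dots,v_k)$ of nonnegative numbers, with sum $|v|$. The list $v\oplus w$ is formed by adding the zeroth entries and concatenating the others. For $|v|>0$, define the random density
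$$q_v=\frac1{|v|}\Big(v_0\bar p+\sum_{i=1}^kv_ip_i\Big).$$
It takes finitely many values, all in $\mathcal P$ by convexity.

Call a function $R$ of finite measures *admissible* if $R(q)=\mathrm E\,g(\Pi_{nq})$, where $g$ is measurable and bounded by a polynomial in the number of points. Its derivative in the direction of a point mass is
$$\partial_yR(q)=n\,\mathrm E\big[g(\Pi_{nq}+\delta_y)-g(\Pi_{nq})\big],$$
which is again admissible. Write $\partial_y^r$ for the iterated derivative at $y\in\mathcal X^r$, and
$$\|\partial^rR(q)\|_q^2=\int(\partial_y^rR(q))^2\,q^{\otimes r}(dy).$$
The Fock space identity [25, Ch. 18] states that, for fixed $q$,
$$\sigma_R(q)^2:=\operatorname{Var}g(\Pi_{nq})=\sum_{s\ge1}\frac{\|\partial^sR(q)\|_q^2}{n^s\,s!}.\tag{11}$$

A *polynomial of degree less than $d$* is a sum of terms $\int c_r\,dq^{\otimes r}$, with $r<d$ and bounded symmetric measurable kernels $c_r$. Polynomials are admissible, by the formula for Poisson factorial moments. For bounded $T$, the function $q\mapsto\mathrm E\,T(\Pi_{mq})$ is admissible by thinning.

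**Lemma 9.** *Let $q=q_v$, and let $R$ be admissible. There is a number $c$ between the smallest and largest values of $R(q)$ such that*
$$\mathrm P\{|R(q)-c|>2\sigma_R(q)\}\le2\beta .$$
*It can be chosen as a fixed Borel function of the finitely many values of $R(q)$ and $\sigma_R(q)$.*

*Proof.* We first tensorize (10). Let $(p_1,\dots,p_k)$ have any law $\nu\ll\mu^{\otimes k}$, and let $\Pi^i$ be conditionally independent Poisson processes with intensities $np_i$. The chain rule, (10), and convexity give
$$\begin{aligned}D\big(\mathrm P_{\Pi^1,\dots,\Pi^k}\,\|\,(\mu\mathsf K)^{\otimes k}\big)&\le\gamma\sum_i\mathrm E\,D(\mathrm P_{p_i|\Pi^{<i}}\|\mu)\\&\le\gamma\sum_i\mathrm E\,D(\mathrm P_{p_i|p_{<i}}\|\mu)=\gamma D(\nu\|\mu^{\otimes k}).\end{aligned}$$

The process $\Pi_{nq}$ is obtained by thinning and superposing the $\Pi^i$ and adding an independent process. Conditioning $(p_1,\dots,p_k)$ on an event of probability at least $\beta$ therefore moves the law of $\Pi_{nq}$ by at most $1/32$ in relative entropy, and so by at most $1/8$ in total variation. Any two such conditional laws are within $1/4$ of each other.

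Let $c_0$ be the largest number for which $A=\{R(q)-2\sigma_R(q)\ge c_0\}$ has probability at least $\beta$. Then $\mathrm P\{R(q)-2\sigma_R(q)>c_0\}<\beta$.

Let $B=\{R(q)+2\sigma_R(q)<c_0\}$, and suppose that $\mathrm P(B)\ge\beta$. By Chebyshev's inequality, the event $\{g(\Pi_{nq})\ge c_0\}$ has probability at least $3/4$ given $A$, and at most $1/4$ given $B$. This is a contradiction, so $\mathrm P(B)<\beta$.

Finally, clip $c_0$ to the interval spanned by $R(q)$. This can only decrease $|R(q)-c_0|$. ∎

The deviation in Lemma 9 is measured by the variance at the same density $q$. This lets us iterate the lemma, with the density bound entering only through the exceptional events.

**Lemma 10.** *Let $q=q_v$, and let $R_d(q)=\mathrm E[T(\Pi_{mq})\mid q]$ with $|T|\le1$. There are a polynomial $P$ of degree less than $d$ and a random variable $\xi\ge0$ such that*
$$|R_d(q)-P(q)|\le C_d(m/n)^{d/2}+\xi,\qquad\mathrm E\,\xi\le C_d\,e^{-L}n^{-d/2}.$$

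*Proof.* For $r=d-1,\dots,0$ and $y\in\mathcal X^r$, let $c_r(y)$ be the number given by Lemma 9 for $\partial^r_yR_{r+1}$. It is measurable and symmetric in $y$. Define
$$R_r(q)=R_{r+1}(q)-\frac1{r!}\int c_r\,dq^{\otimes r}.$$
Put $R=R_0$ and $P=R_d-R$.

Derivatives of $R_d$ of order less than $d$ are bounded by $(2m)^d\le n^d$. On the values of $q$, each step at most doubles this bound. The corresponding derivatives of $R$ are thus bounded by $(2n)^d$.

We have $\partial_y^rR=\partial_y^rR_{r+1}-c_r(y)$, and $R$ and $R_{r+1}$ have the same derivatives of order greater than $r$. By Lemma 9 and (11), outside an event $E_y$ of probability at most $2\beta$,
$$(\partial^r_yR(q))^2\le4\sum_{s\ge1}\frac{\|\partial^s\partial_y^rR(q)\|^2_q}{n^s\,s!}.$$
Integrate against $n^{-r}q^{\otimes r}(dy)$, and write $V_j=n^{-j}\|\partial^jR(q)\|_q^2$. For $r<d$ we obtain
$$V_r\le4\sum_{s\ge1}\frac{V_{r+s}}{s!}+e_r,\qquad e_r=(2n)^{2d}e^{Lr}\int\mathbf 1_{E_y}\,\lambda^{\otimes r}(dy).\tag{12}$$
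By Fubini's theorem and the choice of $\beta$, we have $\mathrm E\,e_r\le C_de^{-2L}n^{-d}$.

For $j\ge d$ we have $\partial^jR=\partial^jR_d$. Identity (11), with $m$ in place of $n$ and $T$ in place of $g$, gives $V_j\le j!\,(m/n)^j$. The terms with $r+s\ge d$ in (12) therefore contribute at most
$$4\sum_{j\ge d}j^d(m/n)^j\le C_d(m/n)^d .$$
Downward induction on $r$ yields
$$R(q)^2=V_0\le C_d\Big((m/n)^d+\sum_{r<d}e_r\Big).$$
Take square roots, put $\xi=(C_d\sum_re_r)^{1/2}$, and apply Jensen's inequality. ∎

The map $a\mapsto(\sum_ia_i^r)_{r=1}^d$ on $\mathbb R^d$ is a local diffeomorphism wherever the coordinates are distinct. We can therefore fix a smooth path $a(s)\in(0,1/d)^d$, $s\in[0,1]$, along which the power sums of orders $2,\dots,d$ are constant and the first power sum is strictly increasing. Put
$$w(s)=\Big(1-\sum_ia_i(s);\,a_1(s),\dots,a_d(s)\Big),\qquad w=w(1),\quad w'=w(0).$$
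Write $A=\sum_ia_i(1)$ and $A'=\sum_ia_i(0)$, so that $A\ne A'$.

**Lemma 11.** *For every weight list $v$ and every $|T|\le1$,*
$$\big|\mathrm E\,T(\Pi_{mq_{v\oplus w}})-\mathrm E\,T(\Pi_{mq_{v\oplus w'}})\big|\le C_d\,m\,(m/n)^{d/2}.$$

*Proof.* Write $q=q_{v\oplus w(s)}=\bar p+\sum_i\alpha_i(s)(p_i-\bar p)$. Its derivative in $s$ is $\dot q=\sum_i\dot\alpha_i(p_i-\bar p)$. It satisfies $|\dot q|\le C_de^L$ and $\|\dot q\|_1\le C_d$. By the choice of the path,
$$\sum_i\dot\alpha_i\alpha_i^j=0\qquad(1\le j<d).\tag{13}$$

We claim that $\mathrm E[P(q)\dot q(x)]=0$ for every $x$ and every polynomial $P$ of degree less than $d$. Fix $y_1,\dots,y_r$ with $r<d$. In the moment–cumulant formula, single out the block containing $\dot q(x)$:
$$\mathrm E\Big[\dot q(x)\prod_{j=1}^rq(y_j)\Big]=\sum_{B\subseteq\{1,\dots,r\}}\operatorname{cum}\big(\dot q(x),(q(y_j))_{j\in B}\big)\;\mathrm E\prod_{j\notin B}q(y_j).$$
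For empty $B$, the cumulant is $\mathrm E\,\dot q(x)=0$. For nonempty $B$, multilinearity and independence show that it equals
$$\Big(\sum_i\dot\alpha_i\alpha_i^{|B|}\Big)\operatorname{cum}\big(p_1(x),(p_1(y_j))_{j\in B}\big),$$
which vanishes by (13). Integrating against the kernels of $P$ proves the claim.

Let $G(q)=\mathrm E[T(\Pi_{mq})\mid q]$. Differentiating its Poisson series gives
$$\frac{d}{ds}\mathrm E\,G(q)=\int\mathrm E[\partial_xG(q)\,\dot q(x)]\,\lambda(dx).$$
For each $x$, Lemma 10 applies to $\partial_xG/(2m)$. By the claim, its polynomial part contributes nothing. The integrand is therefore at most
$$C_d\,m\big((m/n)^{d/2}\,\mathrm E|\dot q(x)|+n^{-d/2}\big)$$
in absolute value. Integrate over $x$ and $s$. ∎

The next lemma is where the form of Shannon entropy is used. It is linear and uniform in the distribution, so it survives cancellations between entropies.

Let $\psi(z)=z\log z$. For a bounded $Z\ge0$ with $\mathrm EZ=1$ and independent copies $Z_i$, put
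$$S_v=v_0+\sum_{i\ge1}v_iZ_i,\qquad d_v(Z)=\mathrm E\,\psi(S_{v\oplus w})-\mathrm E\,\psi(S_{v\oplus w'}).$$

**Lemma 12.** *For every $\varepsilon_1>0$ there are finitely many weight lists $v^j$ and real numbers $b_j$, depending only on $d$ and $\varepsilon_1$, such that*
$$\Big|\mathrm E\,\psi(Z)-\sum_jb_j\,d_{v^j}(Z)\Big|\le\varepsilon_1$$
*for every bounded $Z\ge0$ with $\mathrm EZ=1$.*

*Proof.* Let $\mathcal Z$ be the set of laws on $[0,\infty)$ with mean at most one. It is compact and metrizable under weak convergence. For $\zeta\in\mathcal Z$ with Laplace transform $\varphi$, put
$$\Lambda_v(\zeta,t)=e^{-v_0t}\prod_{i\ge1}\varphi(v_it).$$
Then $\Lambda_{v\oplus\tilde v}=\Lambda_v\Lambda_{\tilde v}$. The identity $\psi(z)=\int_0^\infty\big(e^{-tz}-1+z(1-e^{-t})\big)t^{-2}dt$ gives, for $Z$ as in the statement and $a>0$,
$$d_v(Z)=\int_0^\infty\Lambda_v(\Lambda_w-\Lambda_{w'})\frac{dt}{t^2},\qquad a\,\mathrm E\,\psi(Z)=\int_0^\infty\big(\varphi(at)-e^{-at}\big)\frac{dt}{t^2}.\tag{14}$$

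We have $0\le1-\varphi(t)\le t$ on $\mathcal Z$. Expanding the products shows that
$$\Lambda_w-e^{-t}-\sum_{i\ge1}\big(\varphi(w_it)-e^{-w_it}\big)=O(\min\{1,t^2\})$$
uniformly on $\mathcal Z$, and likewise for $w'$. By (14) and dominated convergence,
$$U(Z)=(A-A')\,\mathrm E\,\psi(Z)-d_{(0)}(Z)$$
extends to a continuous function on $\mathcal Z$, with $U(\delta_1)=0$.

Also $\Lambda_w-\Lambda_{w'}=O(\min\{1,t\})$. Hence $d_v-d_{v\oplus(1)}$ extends to the continuous function
$$g_v(\zeta)=\int_0^\infty\Lambda_v\,(1-e^{-t})(\Lambda_w-\Lambda_{w'})\frac{dt}{t^2}.$$
Since $A\ne A'$, it suffices to show that $U$ lies in the uniformly closed span of the $g_v$. By the Hahn–Banach and Riesz theorems, we must show that a finite signed measure $\nu$ on $\mathcal Z$ that annihilates every $g_v$ also annihilates $U$.

For such a $\nu$, the finite signed measure
$$(1-e^{-t})(\Lambda_w-\Lambda_{w'})\,t^{-2}\,\nu(d\zeta)\,dt$$
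on $\mathcal Z\times(0,\infty)$ annihilates every $\Lambda_v$. These functions are bounded, include the constant $1$, and are closed under multiplication. They also generate the Borel $\sigma$-field, because $e^{-t}$ and the values $\varphi(at)$ for rational $a>0$ separate points. By the functional monotone class theorem, the measure is zero.

Consequently, for $|\nu|$-almost every $\zeta$, we have $\Lambda_w(\zeta,t)=\Lambda_{w'}(\zeta,t)$ for almost every $t$, and then for all $t$ by continuity. Let $z_0$ be the minimum of the support of $\zeta$. Then
$$\lim_{t\to\infty}t^{-1}\log\Lambda_w(\zeta,t)=-1+A(1-z_0),$$
and the same holds for $w'$ with $A'$. Hence $z_0=1$. Since the mean is at most one, $\zeta=\delta_1$. Thus $\nu$ is concentrated at $\delta_1$, where $U$ vanishes. ∎

*Proof of Proposition 3.* Choose $d>4/\eta$, and apply Lemma 12 with $\varepsilon_1=\varepsilon/8$. Put
$$B_0=1+\sum_j|b_j|(1+|v^j|),\qquad\varepsilon'=\frac{\varepsilon}{10B_0}.$$
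These numbers depend only on $\varepsilon$ and $\eta$, as do all implicit constants below.

Take an $\varepsilon'$-accurate estimator that uses $N^*(\varepsilon')\le N$ samples. Order a Poisson sample of mean size $m$ at random, and run the estimator on $O(\log(2L))$ disjoint blocks. Take the median and clip it to $[-4L,4L]$. If there are too few points, output zero. With a suitable $m=O(N\log(2L))$, $m\ge N$, the error exceeds $\varepsilon'$ with probability at most $\varepsilon'/(8L)$. Averaging over the auxiliary randomness gives a function $T$ with $|T|\le4L$ and
$$|\mathrm E\,T(\Pi_{mp})-F(p)|\le2\varepsilon'\qquad\text{for all }p\in\mathcal P.$$

With $C_d$ from Lemma 11, set
$$n=m\big(2+(4C_dLm/\varepsilon')^{2/d}\big),$$
and take $\mu$ from Lemma 8. Then
$$D(\mu\|\pi)\le96\,d\,nL(L+\log n)=O\big((L^2N)^{1+\eta}\big),$$
which is part 1.

All mixtures $q_v$ belong to $\mathcal P$. Lemma 11, applied to $T/(4L)$, therefore gives
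$$|\mathrm E\,F(q_{v\oplus w})-\mathrm E\,F(q_{v\oplus w'})|\le5\varepsilon'\qquad\text{for every }v.\tag{15}$$

Fix $S$. For each $x$ with $\bar p_S(x)>0$, the variable $Z_x=p_S(x)/\bar p_S(x)$, with $p\sim\mu$, takes finitely many values and has mean one. Direct substitution gives
$$\int\bar p_S(x)\,\mathrm E\,\psi(Z_x)\,\lambda_S(dx)=h(\bar p_S)-\mathrm E_\mu h(p_S),$$
$$\int\bar p_S(x)\,d_v(Z_x)\,\lambda_S(dx)=(1+|v|)\,\mathrm E\big[h((q_{v\oplus w'})_S)-h((q_{v\oplus w})_S)\big].$$
Integrate the approximation of Lemma 12 against $\bar p_S$, multiply by $c_S$, and sum over $S$. The coefficients $b_j$ are the same for every $S$, so (15) yields
$$|F(\bar p)-\mathrm E_\mu F(p)|\le4\varepsilon_1+5\varepsilon'B_0=\varepsilon .$$
This is part 2.

Finally, apply Lemma 9 to $q=p_1$ and $R(q)=\langle q,u\rangle$, for which $\sigma_R\le n^{-1/2}$. Outside an event of probability at most $2\beta\le e^{-L}/N$, we have $|\langle p_1,u\rangle-c|\le2/\sqrt n$. Taking expectations gives $|\langle\bar p,u\rangle-c|\le2/\sqrt n+2\beta$. Since $4/\sqrt n+2\beta\le5/\sqrt N$, part 3 follows. ∎

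## Appendix B: Proof of Lemma 4

First let $\mathcal Q$ be finite. There are only finitely many sets of the form $\{p:s_p(f)\ge0\}$. The minimax theorem gives a finitely supported law $\rho$ on $\mathcal C$ with $\rho\{s_p(f)\ge0\}\ge\kappa$ for every $p\in\mathcal Q$.

Draw $f_1,\dots,f_M$ independently from $\rho$, and let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. Since $p\otimes p\le e^{2L}$, the Donsker–Varadhan inequality and Hoeffding's lemma give
$$\mathrm E\max_p\Big\langle p\otimes p,\sum_j\sigma_j\Phi_{f_j}\Big\rangle\le\inf_{t>0}\Big(\frac{2L}t+\frac{tMR^2}2\Big)=2R\sqrt{LM}.$$
The constants $a_p$ add at most $R\sqrt M$.

Let $\chi(s)=\min\{1,(1+s/\tau)_+\}$. Symmetrization and the contraction inequality [26, Ch. 11] yield
$$\mathrm E\max_p\Big(\mathrm E_\rho\,\chi(s_p(f))-\frac1M\sum_j\chi(s_p(f_j))\Big)\le\frac{6R}\tau\sqrt{\frac LM}.$$
For $M=\lfloor36R^2L/(\kappa\tau)^2\rfloor+1$, this is less than $\kappa$. Since $\mathrm E_\rho\,\chi(s_p(f))\ge\kappa$, some realization has $\max_js_p(f_j)>-\tau$ for all $p$.

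Now let $\mathcal Q$ be arbitrary. The set $\mathcal C$ is weakly compact in $L^2(\lambda)$. Each $s_p$ is concave and continuous, hence weakly upper semicontinuous. The sets
$$\{(f_1,\dots,f_M)\in\mathcal C^M:\max_js_p(f_j)\ge-\tau\},\qquad p\in\mathcal Q,$$
are therefore compact. They have the finite intersection property, so their intersection is nonempty. ∎
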